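\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Example}[Lemma]{Example}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\defeq}{\triangleq}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\gN}{\mathsf{N}}
\newcommand{\cN}{\tilde{\mathsf{N}}}
\newcommand{\setE}{\mathcal{E}}
\newcommand{\setR}{\mathcal{R}}
\newcommand{\ZB}{Z_{\mathrm{B}}}
\newcommand{\ZBM}[1]{Z_{\mathrm{B},#1}}
\newcommand{\aZ}{\bar{Z}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vj}{\bm{j}}
\newcommand{\vk}{\bm{k}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\sort}{\mathsf{S}}

\begin{document}

\title{Type-by-Type Analysis of Covers of\\ Log-Supermodular Factor Graphs}
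\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  For a factor graph with binary variables and log-supermodular local
  functions, no finite cover has a larger partition sum than the trivial cover
  of the same degree. This is a theorem of Ruozzi. Vontobel gave a second
  proof for double covers when every function node has degree at most three or
  is an equality node. We refine the comparison by fixing the type of a
  configuration, that is, its number of ones above each edge. For function
  nodes of any degree, we show that the trivial cover dominates every double
  cover, and also the average $M$-cover for every $M$, separately for each
  type. For Vontobel's class we further show that the average partition sum of
  the $M$-covers is submultiplicative in $M$. In particular, the Bethe
  partition sums of degrees $1, 2, 4, 8, \ldots$ decrease to the Bethe
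  partition sum.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\gN$ be a normal factor graph (NFG)~\cite{KFL,Forney} with edge set
$\setE$, binary variables, and non-negative global function $g$. We are
interested in its partition sum
\begin{align*}
  Z(\gN) &\defeq \sum_{\va \in \{0,1\}^{\setE}} g(\va)
\end{align*}
and in the Bethe approximation $\ZB(\gN)$ of this sum~\cite{YFW}.
Vontobel~\cite{V13} linked the two quantities through graph covers. He proved
that
\begin{align}
  \ZB(\gN) &= \limsup_{M \to \infty} \ZBM{M}(\gN),
    \label{eq:limsup} \\
  \ZBM{M}(\gN) &\defeq \big\langle Z(\cN) \big\rangle^{1/M},
    \nonumber
\end{align}
where the angle brackets denote the mean over the $M$-covers $\cN$ of $\gN$. In
particular, $\ZBM{1}(\gN) = Z(\gN)$.

Suppose that all local functions are log-supermodular. Ruozzi~\cite{R12}
showed that every $M$-cover then satisfies
\begin{align}
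  Z(\cN) &\leq Z(\gN)^M .
    \label{eq:ruozzi}
\end{align}
In~\cite{V16}, Vontobel obtained the case $M = 2$ from a term-by-term
comparison with the trivial cover, provided that every function node has
degree at most $3$ or is an equality node. He left the extension to arbitrary
degrees open.

The aim of this paper is to prove inequalities that are finer
than~\eqref{eq:ruozzi}. The \emph{type} of a configuration of $\cN$ is the
vector $\vk$ whose entry $k_e$ counts the copies of the edge $e$ that carry a
one. Let $Z_{\vk}(\cN)$ be the contribution of the type $\vk$ to $Z(\cN)$, let
$\aZ_M(\vk)$ be its mean over all $M$-covers, and let $\gN^{\oplus M}$ be the
trivial $M$-cover. We prove the following for every $\vk$.
\begin{itemize}

\item For every binary log-supermodular NFG and every double cover $\cN$
  (Theorem~\ref{thm:double}),
  \begin{align}
    Z_{\vk}(\cN) &\leq Z_{\vk}(\gN^{\oplus 2}).
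      \label{eq:main:1}
  \end{align}

\item For every binary log-supermodular NFG and every $M$
  (Theorem~\ref{thm:random}),
  \begin{align}
    \aZ_M(\vk) &\leq Z_{\vk}(\gN^{\oplus M}).
      \label{eq:main:2}
  \end{align}

\item For every NFG in the class of~\cite{V16} and all $M, M'$
  (Theorem~\ref{thm:submult}),
  \begin{align}
    \aZ_{M+M'}(\vk) &\leq \sum_{\vj} \aZ_M(\vj) \, \aZ_{M'}(\vk - \vj).
      \label{eq:main:3}
  \end{align}

\end{itemize}
Applying~\eqref{eq:ruozzi} with a weight $z_e > 0$ on each edge shows that the
polynomial
$\sum_{\vk} ( Z_{\vk}(\gN^{\oplus 2}) - Z_{\vk}(\cN) ) \prod_e z_e^{k_e}$ has
non-negative values on the positive orthant. Inequality~\eqref{eq:main:1} says
that it has non-negative coefficients, and it needs no degree restriction.
Moreover, whereas~\eqref{eq:ruozzi} bounds $\ZBM{M}(\gN)$ by $Z(\gN)$,
inequality~\eqref{eq:main:3} compares different values of $M$ and yields
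\begin{align}
  Z(\gN) \geq \ZBM{2}(\gN) \geq \ZBM{4}(\gN) \geq \ZBM{8}(\gN) \geq \cdots .
    \label{eq:chain}
\end{align}
We do not prove the analog of~\eqref{eq:main:1} for every individual $M$-cover
with $M \geq 3$.

\subsection{Overview}

Section~\ref{sec:nfg} fixes the notation and reviews earlier results.
Section~\ref{sec:technique} develops our main tool, a rearrangement argument
for two copies of a configuration. Section~\ref{sec:lsm} uses it to
prove~\eqref{eq:main:1} and~\eqref{eq:main:2}, and Section~\ref{sec:degrees}
proves~\eqref{eq:main:3}. Section~\ref{sec:conclusion} lists open problems.

\section{Normal Factor Graphs, Covers, and Types}
\label{sec:nfg}

An NFG is a finite graph with a variable $a_e$ on each edge $e$ and a
non-negative local function $f$ at each node. The argument $\va_f$ of $f$
consists of the variables on the set $\setE_f$ of incident edges, and
$g(\va) \defeq \prod_f f(\va_f)$. Variables are binary unless stated otherwise.
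Parallel edges are allowed, but every edge joins two distinct nodes. (A half
edge can be terminated by a constant function, and a loop can be subdivided by
an equality node.)

We write $[M] \defeq \{1, \ldots, M\}$, and $\bar{\vx}$ for the complement of
a binary vector $\vx$. A non-negative function $f$ on a product of integer
intervals is \emph{log-supermodular} if
\begin{align*}
  f(\vx) \, f(\vy) &\leq f(\vx \vee \vy) \, f(\vx \wedge \vy)
\end{align*}
for all $\vx$ and $\vy$, where $\vee$ and $\wedge$ are the componentwise
maximum and minimum. The property holds for all functions of one variable. It
is preserved by products, by limits, by fixing arguments, and by extension by
zero to a larger product of intervals. An NFG is log-supermodular if all its
local functions are.

Orient the edges arbitrarily. An $M$-cover $\cN$ is specified by a permutation
$\pi_e$ of $[M]$ for each edge $e$. It has $M$ copies $(f,m)$ of each node $f$.
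If $e$ leads from $f$ to $f'$, then its copy $(e,m)$ joins $(f,m)$ to
$(f',\pi_e(m))$. Averages over covers refer to independent, uniformly
distributed permutations. With $\tilde g$ the global function of $\cN$, we put
\begin{align*}
  Z_{\vk}(\cN)
    &\defeq \sum_{\tilde{\va}: \ \sum_m \tilde a_{(e,m)} = k_e \ \forall e}
              \tilde g(\tilde{\va}),
\end{align*}
so that $Z(\cN) = \sum_{\vk} Z_{\vk}(\cN)$ and
$\ZBM{M}(\gN)^M = \sum_{\vk} \aZ_M(\vk)$. In terms of the convolution power
\begin{align*}
  f^{*M}(\vk)
    &\defeq \sum_{\va^1 + \cdots + \va^M = \vk} f(\va^1) \cdots f(\va^M),
\end{align*}
we have $Z_{\vk}(\gN^{\oplus M}) = g^{*M}(\vk)$.

The average $\aZ_M(\vk)$ is computed as in~\cite{V13}. Assign values
separately to the two ends of each copy of $e$, and let $S, T \subseteq [M]$
index the copies of $f$ and of $f'$ that see a one. The assignment is
consistent precisely when $\pi_e(S) = T$. If $|S| = |T| = k_e$, this has
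probability $\binom{M}{k_e}^{-1}$. Hence, for
$\vk \in \{0, \ldots, M\}^{\setE}$,
\begin{align}
  \aZ_M(\vk) &= \frac{\prod_f f^{*M}(\vk_f)}{\prod_e \binom{M}{k_e}} .
    \label{eq:average}
\end{align}

We also use the variational definition of the Bethe partition
sum~\cite{YFW,V13}. With $H$ denoting entropy, $\log \ZB(\gN)$ is the maximum
of
\begin{align}
  \sum_f \big( \Ex_{\rho_f} \log f + H(\rho_f) \big) - \sum_e H(\rho_e)
    \label{eq:bethe}
\end{align}
over all distributions $\rho_f$ of $\va_f$ and $\rho_e$ of $a_e$ such that
$\rho_e$ is the marginal of $\rho_f$ whenever $e \in \setE_f$. This definition
and~\eqref{eq:limsup} apply to arbitrary finite alphabets.

\begin{Theorem}[Ruozzi \cite{R12,R13}]
  \label{thm:ruozzi}
  Let $\gN$ be a log-supermodular NFG whose alphabets are finite integer
  intervals. Then \eqref{eq:ruozzi} holds for every $M$-cover, and
  $\ZB(\gN) \leq Z(\gN)$.
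\end{Theorem}

The binary case is Theorem~4.1 and Corollary~4.2 of~\cite{R12}. The extension
to intervals, noted in~\cite{R13}, is obtained by encoding a value $j$ by the
bits $\mathbf{1}\{j \geq t\}$ on parallel edges and letting the local functions
vanish on all other bit patterns. The encoded values form a sublattice, so the
new NFG is log-supermodular, and covers of the old NFG become covers of the
new one.

Comparisons at a fixed type have been considered for several special models.
Watanabe~\cite{W11} conjectured that the trivial cover of a bipartite graph
has the most independent sets of every type. This model becomes
log-supermodular when the variables on one side are complemented, so
\eqref{eq:main:2} contains the conjecture on average over covers. Watanabe
recently proved such comparisons under structural assumptions on the base
graph~\cite{W26a}, and he gave a positive expansion of $Z(\gN)^2 - Z(\cN)$ for
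double covers of Ising ferromagnets~\cite{W26b}. Huang, Kashyap, and
Vontobel~\cite{HKV} proved the analog of~\eqref{eq:main:2} for permanents,
whose NFGs are not log-supermodular. Finally, the transform in~\cite{V16}
preserves types, so~\eqref{eq:main:1} is implicit there for the class of NFGs
treated in that paper.

\section{Analyzing Double Covers Type by Type}
\label{sec:technique}

The proof in~\cite{V16} writes the two copies of each variable in a basis of
symmetric and antisymmetric vectors, and it needs all entries of the
transformed local functions to be non-negative. The following function, due to
Bulatov \emph{et al.}~\cite{BDGJM}, shows that this fails in degree $4$.

\begin{Example}
  Let $f: \{0,1\}^4 \to \Rp$ take the values $1, 1, 1, 2, 4$ on arguments of
  Hamming weight $0, 1, 2, 3, 4$. This sequence is log-convex, so $f$ is
  log-supermodular. The transformed entry with four antisymmetric arguments is
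  \begin{align*}
    \frac{1}{4} \sum_{\va} (-1)^{|\va|} f(\va) f(\bar{\va})
      &= \frac{4 - 8 + 6 - 8 + 4}{4} < 0 .
  \end{align*}
\end{Example}

We replace the sign argument by the following inequality.

\begin{Theorem}
  \label{thm:tool}
  Let $\varphi: \{0,1\}^{n} \times \{0,1\}^n \to \Rp$ be log-supermodular in
  its $2n$ arguments, and let $\alpha, \beta: \{0,1\}^n \to \Rp$ satisfy
  \begin{align}
    \varphi(\vx,\vy) &\leq \alpha(\vx \vee \vy) \, \beta(\vx \wedge \vy)
      \quad \text{for all $\vx, \vy$}.
      \label{eq:hyp}
  \end{align}
  Then, for every $\vk \in \{0,1,2\}^n$,
  \begin{align}
    \sum_{\vx + \vy = \vk} \varphi(\vx,\vy)
      &\leq \sum_{\vx + \vy = \vk} \alpha(\vx) \, \beta(\vy).
      \label{eq:tool}
  \end{align}
\end{Theorem}

The sum of~\eqref{eq:tool} over $\vk$ is the two-copy case
of~\cite[Theorem~3.8]{R12}. The induction used there does not apply at a fixed
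$\vk$, because the solutions of $x_i + y_i = 1$ do not form a sublattice. If
$\varphi$ is a function of $\vx$ times a function of $\vy$,
then~\eqref{eq:tool} follows from the coefficientwise four-function theorems of
Christofides~\cite{C09} and of Chan and Pak~\cite{CP}. The global function of a
double cover does not, in general, have this form.

As in the proof of the four-function theorem by Gozlan \emph{et
al.}~\cite{GRST}, we use the Gibbs variational principle and generate
variables one at a time. We combine this with a rearrangement in the spirit of
Lorentz~\cite{Lorentz}. The rearrangement violates the constraint
$\vx + \vy = \vk$, and the key point is that a reflection of the sample space
restores it.

\begin{proof}
  Fixing $x_i = y_i = k_i/2$ wherever $k_i \in \{0,2\}$ preserves the
  hypotheses. We may therefore assume that $\vk = (1, \ldots, 1)$, so that
  $\vy = \bar{\vx}$. We may also assume that $n \geq 1$ and that the left-hand
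  side of~\eqref{eq:tool} is positive.

  Let $\nu$ be a distribution on $\{\vx : \varphi(\vx,\bar{\vx}) > 0\}$ with
  rational probabilities. We construct random vectors $X \sim \nu$ and $Y$
  such that
  \begin{align}
    \Ex \log \varphi(X, \bar X)
      &\leq \Ex \log \big( \alpha(Y) \beta(\bar Y) \big),
      \label{eq:energy} \\
    H(X) &\leq H(Y).
      \label{eq:entropy}
  \end{align}
  By Jensen's inequality, the two right-hand sides add up to at most
  $\log \sum_{\vy} \alpha(\vy) \beta(\bar{\vy})$. As $\nu$ tends to the
  distribution proportional to $\varphi(\vx,\bar{\vx})$, the sum of the two
  left-hand sides tends to $\log \sum_{\vx} \varphi(\vx,\bar{\vx})$. Thus
  \eqref{eq:energy} and~\eqref{eq:entropy} imply the theorem.

  \emph{Step 1 (sampling).} Let $L$ be a common denominator of the conditional
  probabilities $\nu(x_i = 1 \mid x_1, \ldots, x_{i-1})$, and let $\omega$ be
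  uniformly distributed on $\Omega \defeq [L]^n$. Define recursively
  \begin{align*}
    p_i(\omega)
      &\defeq L \cdot
         \nu\big( x_i = 1 \mid x_j = X_j(\omega) \text{ for } j < i \big), \\
    X_i(\omega)
      &\defeq \mathbf{1}\{ \omega_i \leq p_i(\omega) \}.
  \end{align*}
  The function $p_i$ takes values in $\{0, \ldots, L\}$ and depends only on
  $\omega_{<i} \defeq (\omega_1, \ldots, \omega_{i-1})$. Clearly $X \sim \nu$.
  If $h(p)$ denotes the entropy of a bit that equals one with probability
  $p/L$, then
  \begin{align}
    H(X) &= \sum_i \Ex \, h(p_i).
      \label{eq:HX}
  \end{align}

  \emph{Step 2 (sorting).} For a real function $u$ on $\Omega$, let
  $\sort_j u$ be obtained by sorting the values of $u$ into non-increasing
  order along each line in the $j$-th coordinate direction. Let
  $\sort \defeq \sort_1 \cdots \sort_n$, where $\sort_n$ acts first. On
  vector-valued functions, $\sort$ acts on each component separately. Let
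  \begin{align*}
    \omega' &\defeq (L + 1 - \omega_1, \ldots, L + 1 - \omega_n)
  \end{align*}
  be the reflection of $\omega$. We need three properties of $\sort$.
  \begin{enumerate}

  \item[(a)] \emph{For all $A, B: \Omega \to \{0,1\}^n$,}
    \begin{align*}
      \prod_{\omega} \varphi\big( A(\omega), B(\omega) \big)
        &\leq \prod_{\omega}
                \varphi\big( \sort A(\omega), \sort B(\omega) \big).
    \end{align*}
    Indeed, consider the $L$ vectors in $\{0,1\}^{2n}$ along one line. Run a
    sorting network on them in which each comparator replaces two vectors by
    their join and their meet. This sorts all components at once, and by
    log-supermodularity no comparator decreases the product of the values of
    $\varphi$. So the claim holds for each $\sort_j$, and hence for $\sort$.

  \item[(b)] \emph{$\big(\sort (1 - u)\big)(\omega) = 1 - (\sort u)(\omega')$.}
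    Indeed, $\sort_j (1-u)$ equals $1 - \sort_j u$ with the $j$-th coordinate
    reflected, and $\sort_j$ commutes with reflections of the other
    coordinates.

  \item[(c)] \emph{The function $r_i \defeq \sort p_i$ depends only on
      $\omega_{<i}$, has the same distribution as $p_i$, and satisfies}
    \begin{align*}
      (\sort X_i)(\omega) &= \mathbf{1}\{ \omega_i \leq r_i(\omega) \}.
    \end{align*}
    Indeed, $\sort_n, \ldots, \sort_i$ leave $p_i$ and $X_i$ unchanged. Along
    a line in a direction $j < i$, the value $\omega_i$ is constant, and
    sorting commutes with the non-decreasing map
    $p \mapsto \mathbf{1}\{\omega_i \leq p\}$.

  \end{enumerate}

  \emph{Step 3 (reflection).} Define
  \begin{align*}
    U \defeq \sort X, \qquad V \defeq \sort \bar X, \qquad Y \defeq U \vee V.
  \end{align*}
  By (b) we have $V(\omega) = \bar U(\omega')$, and so also
  $U(\omega) = \bar V(\omega')$. Consequently,
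  \begin{align*}
    (U \wedge V)(\omega) &= \bar Y(\omega').
  \end{align*}
  From (a) and~\eqref{eq:hyp} we get
  \begin{align*}
    \Ex \log \varphi(X, \bar X)
      &\leq \Ex \log \varphi(U,V) \\
      &\leq \Ex \log \alpha\big( Y(\omega) \big)
            + \Ex \log \beta\big( \bar Y(\omega') \big).
  \end{align*}
  Since $\omega'$ is uniformly distributed as well, this is~\eqref{eq:energy}.

  \emph{Step 4 (entropy).} By (b) and (c),
  \begin{align*}
    U_i(\omega) &= \mathbf{1}\{ \omega_i \leq r_i(\omega) \}, \\
    V_i(\omega) &= \mathbf{1}\{ \omega_i \leq L - r_i(\omega') \}.
  \end{align*}
  Hence $Y_i(\omega) = \mathbf{1}\{ \omega_i \leq q_i(\omega) \}$, where
  \begin{align*}
    q_i(\omega) &\defeq \max \{ r_i(\omega), \, L - r_i(\omega') \}
  \end{align*}
  depends only on $\omega_{<i}$. Observe that
  \begin{align*}
    L - q_i(\omega') &= \min \{ r_i(\omega), \, L - r_i(\omega') \}.
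  \end{align*}
  Because $h(p) = h(L-p)$, it follows that
  \begin{align*}
    h\big( q_i(\omega) \big) + h\big( q_i(\omega') \big)
      &= h\big( r_i(\omega) \big) + h\big( r_i(\omega') \big).
  \end{align*}
  Taking expectations gives $\Ex \, h(q_i) = \Ex \, h(r_i) = \Ex \, h(p_i)$.
  Finally, $Y_1, \ldots, Y_{i-1}$ are functions of $\omega_{<i}$, so the chain
  rule yields
  \begin{align*}
    H(Y) &\geq \sum_i H(Y_i \mid \omega_{<i}) = \sum_i \Ex \, h(q_i).
  \end{align*}
  Together with~\eqref{eq:HX}, this proves~\eqref{eq:entropy}.
\end{proof}

\section{Log-Supermodular NFGs of Arbitrary Degree}
\label{sec:lsm}

In this section, $\gN$ is an arbitrary binary log-supermodular NFG.

\subsection{Double Covers}

\begin{Theorem}
  \label{thm:double}
  For every double cover $\cN$ of $\gN$ and every
  $\vk \in \{0,1,2\}^{\setE}$,
  \begin{align*}
    Z_{\vk}(\cN) &\leq Z_{\vk}(\gN^{\oplus 2}).
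  \end{align*}
\end{Theorem}

\begin{proof}
  Write $x_e$ and $y_e$ for the variables on the two copies of $e$. The global
  function $\tilde g(\vx,\vy)$ is a product of log-supermodular functions and
  is therefore log-supermodular. The arguments $\vb$ and $\vb'$ of the two
  copies of a node $f$ satisfy $\vb \vee \vb' = (\vx \vee \vy)_f$ and
  $\vb \wedge \vb' = (\vx \wedge \vy)_f$, whichever edges are crossed.
  Multiplying the log-supermodularity inequalities of all nodes gives
  \begin{align*}
    \tilde g(\vx,\vy) &\leq g(\vx \vee \vy) \, g(\vx \wedge \vy).
  \end{align*}
  Now apply Theorem~\ref{thm:tool} with $\varphi = \tilde g$ and
  $\alpha = \beta = g$.
\end{proof}

Thus $Z(\gN)^2 - Z(\cN)$ is a sum of non-negative terms, one for each type,
and every partial sum is a lower bound. The following partial sum has a closed
form. Let $C$ be a cycle of $\gN$, where two parallel edges also count as a
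cycle. For $\va \in \{0,1\}^{\setE \setminus C}$ and a node $f$ on $C$, let
$\bm{T}_{f|\va}$ be the $2 \times 2$ matrix of values of $f$ as a function of
its two variables on $C$. Put
\begin{align*}
  D(C) &\defeq \sum_{\va} \ \prod_{f \text{ on } C} \det(\bm{T}_{f|\va})
                \prod_{f \text{ not on } C} f(\va_f)^2 \ \geq \ 0.
\end{align*}
We call $C$ \emph{odd} for $\cN$ if an odd number of its edges are crossed.

\begin{Corollary}
  \label{cor:cycles}
  For every double cover $\cN$ of $\gN$,
  \begin{align*}
    Z(\cN) &\leq Z(\gN)^2 - 2 \sum_{C \text{ odd}} D(C).
  \end{align*}
  Consequently, $\ZBM{2}(\gN)^2 \leq Z(\gN)^2 - \sum_C D(C)$.
\end{Corollary}

\begin{proof}
  Consider the type with $k_e = 1$ on $C$ and $k_e = 2 a_e$ elsewhere.
  Different pairs $(C,\va)$ give different types. A node off $C$ contributes
  the factor $f(\va_f)^2$. With $\bm{T}_{f|\va} = (t_{ij})$, a node on $C$ and
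  a crossed edge of $C$ contribute the transfer matrices
  \begin{align*}
    \begin{pmatrix}
      t_{00} t_{11} & t_{01} t_{10} \\
      t_{01} t_{10} & t_{00} t_{11}
    \end{pmatrix}
    \quad \text{and} \quad
    \begin{pmatrix}
      0 & 1 \\ 1 & 0
    \end{pmatrix},
  \end{align*}
  respectively. Both have the eigenvectors $(1,1)$ and $(1,-1)$. The
  eigenvalues are $t_{00} t_{11} \pm t_{01} t_{10}$ and $\pm 1$. Taking the
  trace around an odd cycle, we find that
  $Z_{\vk}(\gN^{\oplus 2}) - Z_{\vk}(\cN)$ is twice the term of $D(C)$ indexed
  by $\va$. By Theorem~\ref{thm:double}, the remaining types can be dropped.
  The second claim follows because each cycle is odd in half of the double
  covers.
\end{proof}

Theorem~\ref{thm:double} also extends to towers of double covers, by the usual
iteration (cf.~\cite{W26b}).

\begin{Corollary}
  \label{cor:tower}
  If the permutations of an $M$-cover $\cN$ generate a group whose order is a
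  power of $2$, then $Z_{\vk}(\cN) \leq Z_{\vk}(\gN^{\oplus M})$ for every
  $\vk$.
\end{Corollary}

\begin{proof}
  We use induction on $M$, the case $M = 1$ being trivial. If the group is not
  transitive on $[M]$, then $\cN$ is a disjoint union of smaller covers of the
  same kind, and we convolve their inequalities. Otherwise, a point stabilizer
  is a proper subgroup of a $2$-group and hence has index $2$ in a larger
  subgroup. So the group preserves a partition of $[M]$ into pairs. Then $\cN$
  is a double cover of an $(M/2)$-cover $\gN'$ to which the induction
  hypothesis applies. Apply Theorem~\ref{thm:double} with the base NFG $\gN'$,
  and sum over the types that project to $\vk$. This gives
  \begin{align*}
    Z_{\vk}(\cN)
      &\leq \sum_{\vj} Z_{\vj}(\gN') \, Z_{\vk-\vj}(\gN')
       \leq g^{*M}(\vk). \qedhere
  \end{align*}
\end{proof}

\subsection{Random Covers of Arbitrary Degree}

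For $\setR \subseteq \setE$, let $\aZ_{M,\setR}(\vk)$ be the mean of
$Z_{\vk}(\cN)$ when the permutations on $\setR$ are independent and uniform
and all other permutations are the identity. The extreme cases are
$\aZ_{M,\emptyset}(\vk) = Z_{\vk}(\gN^{\oplus M})$ and
$\aZ_{M,\setE}(\vk) = \aZ_M(\vk)$.

\begin{Theorem}
  \label{thm:random}
  For all $M \geq 1$, all $\vk \in \{0, \ldots, M\}^{\setE}$, and all
  $\setR \subseteq \setR' \subseteq \setE$,
  \begin{align*}
    \aZ_{M,\setR'}(\vk) &\leq \aZ_{M,\setR}(\vk).
  \end{align*}
  In particular, \eqref{eq:main:2} holds.
\end{Theorem}

The proof treats one edge and two sheets at a time. Csikv\'ari and
Lin~\cite{CL} used a similar edge-by-edge correlation argument for colorings
of bipartite graphs.

\begin{proof}
  It suffices to treat $\setR' = \setR \cup \{e\}$ with $e \notin \setR$. Cut
  every edge of $\setR'$ into two halves with separate variables. The product
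  of the local functions becomes a log-supermodular function $G(a,b,\vc)$,
  where $a$ and $b$ belong to the halves of $e$ and $\vc$ collects all other
  variables. Let $\bm{\kappa}$ assign to each component of $\vc$ the entry of
  $\vk$ of the corresponding edge. For $S, T \subseteq [M]$ of size $k_e$,
  define
  \begin{align*}
    W(S,T)
      &\defeq \!\! \sum_{\vc^1 + \cdots + \vc^M = \bm{\kappa}} \
         \prod_{m=1}^M G\big( \mathbf{1}_S(m), \mathbf{1}_T(m), \vc^m \big).
  \end{align*}
  With $\gamma \defeq \prod_{e' \in \setR} \binom{M}{k_{e'}}^{-1}$, the
  argument leading to~\eqref{eq:average} shows that
  \begin{align*}
    \aZ_{M,\setR}(\vk) &= \gamma \sum_S W(S,S), \\
    \aZ_{M,\setR'}(\vk) &= \gamma \binom{M}{k_e}^{-1} \sum_{S,T} W(S,T).
  \end{align*}
  So it is enough to prove that $W(S,T) \leq W(S,S)$.

  If $T \neq S$, choose $i \in S \setminus T$ and $j \in T \setminus S$, and
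  let $T' \defeq (T \setminus \{j\}) \cup \{i\}$. Fix $\vc^m$ for all
  $m \neq i,j$, which also fixes $\bm{\ell} \defeq \vc^i + \vc^j$. The
  functions $\varphi(\vx,\vy) = G(1,0,\vx) G(0,1,\vy)$,
  $\alpha = G(1,1,\cdot)$, and $\beta = G(0,0,\cdot)$ satisfy the hypotheses
  of Theorem~\ref{thm:tool}. Therefore
  \begin{multline*}
    \sum_{\vc^i + \vc^j = \bm{\ell}} G(1,0,\vc^i) \, G(0,1,\vc^j) \\
      \leq \sum_{\vc^i + \vc^j = \bm{\ell}} G(1,1,\vc^i) \, G(0,0,\vc^j).
  \end{multline*}
  Multiplying by the factors of the other sheets and summing over their
  variables gives $W(S,T) \leq W(S,T')$. Since
  $|S \cap T'| = |S \cap T| + 1$, repeating this step leads to $W(S,S)$.
\end{proof}

\section{Comparing Covers of Different Degrees}
\label{sec:degrees}

We now return to the class of NFGs in~\cite{V16}, namely, the binary
log-supermodular NFGs in which every function node
\begin{itemize}
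\item has degree at most $3$, or
\item is an equality indicator function.
\end{itemize}
This class includes the ferromagnetic Ising models with arbitrary external
fields on arbitrary graphs. The only property of it that we use is the
following one, which is verified in
Sections~\ref{sec:deg2}--\ref{sec:equal}:
\begin{align}
  \text{$f^{*M}$ is log-supermodular for all $f$ and all $M \geq 1$.}
    \label{eq:powers}
\end{align}

\begin{Theorem}
  \label{thm:submult}
  Let $\gN$ belong to this class or, more generally, let $\gN$ be a binary NFG
  satisfying~\eqref{eq:powers}. Let $L, M, M' \geq 1$.
  \begin{enumerate}

  \item[(i)] Inequality~\eqref{eq:main:3} holds for every $\vk$. Hence
    \begin{align*}
      \ZBM{M+M'}(\gN)^{M+M'} &\leq \ZBM{M}(\gN)^{M} \, \ZBM{M'}(\gN)^{M'}.
    \end{align*}

  \item[(ii)] Every $L$-cover $\cN$ of $\gN$ satisfies
    \begin{align*}
      \ZBM{M}(\cN) &\leq \ZBM{M}(\gN)^L .
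    \end{align*}

  \end{enumerate}
\end{Theorem}

The main theorem of~\cite{V16} is the case $L = 2$, $M = 1$ of (ii). The idea
behind (i), applying a Bethe lower bound to an auxiliary model at a fixed
type, is adapted from the treatment of permanents in~\cite{HKV}.

\begin{proof}
  (i) Fix $\vk$ with $\aZ_{M+M'}(\vk) > 0$, and let $j_e$ range over the
  integers from $\max\{0, k_e - M'\}$ to $\min\{M, k_e\}$. Define
  \begin{align*}
    \rho_f(\vj_f)
      &\defeq \frac{f^{*M}(\vj_f) \, f^{*M'}(\vk_f - \vj_f)}
                   {f^{*(M+M')}(\vk_f)}, \\
    \rho_e(j_e)
      &\defeq \binom{M}{j_e} \binom{M'}{k_e - j_e} \binom{M+M'}{k_e}^{-1}.
  \end{align*}
  Draw $\va^1, \ldots, \va^{M+M'}$ with probability proportional to
  $\prod_m f(\va^m)$, subject to $\sum_m \va^m = \vk_f$. Then $\rho_f$ is the
  distribution of $\va^1 + \cdots + \va^M$. The vectors $\va^m$ are
  exchangeable, so for $e \in \setE_f$ the set $\{m : a^m_e = 1\}$ is uniform
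  among the subsets of size $k_e$. Hence $\rho_e$ is the marginal of $\rho_f$.

  The map $\vj_f \mapsto \vk_f - \vj_f$ exchanges joins and meets, so $\rho_f$
  is log-supermodular by~\eqref{eq:powers}. Let $\gN'$ be the log-supermodular
  NFG on the graph of $\gN$ with variables $j_e$ and local functions
  $\rho_f \prod_{e \in \setE_f} \rho_e^{-1/2}$. Evaluated for $\gN'$ at the
  distributions $\rho_f$ and $\rho_e$, the expression~\eqref{eq:bethe} equals
  \begin{align*}
    \sum_f \sum_{e \in \setE_f} \tfrac{1}{2} H(\rho_e) - \sum_e H(\rho_e) &= 0.
  \end{align*}
  Theorem~\ref{thm:ruozzi} thus gives $Z(\gN') \geq \ZB(\gN') \geq 1$. On the
  other hand, by~\eqref{eq:average},
  \begin{align*}
    Z(\gN')
      &= \sum_{\vj} \frac{\prod_f \rho_f(\vj_f)}{\prod_e \rho_e(j_e)}
       = \frac{\sum_{\vj} \aZ_M(\vj) \, \aZ_{M'}(\vk - \vj)}
              {\aZ_{M+M'}(\vk)} .
  \end{align*}
  This proves~\eqref{eq:main:3}, and summing over $\vk$ gives the second
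  claim.

  (ii) Let $\gN^{(M)}$ be the NFG on the graph of $\gN$ with variables
  $k_e \in \{0, \ldots, M\}$ and local functions
  $f^{*M}(\vk_f) \prod_{e \in \setE_f} \binom{M}{k_e}^{-1/2}$. It is
  log-supermodular by~\eqref{eq:powers}, and $Z(\gN^{(M)}) = \ZBM{M}(\gN)^M$
  by~\eqref{eq:average}. Applied to $\cN$, the same construction yields an
  $L$-cover of $\gN^{(M)}$. The claim follows from Theorem~\ref{thm:ruozzi}.
\end{proof}

Iterating (i) gives $\ZBM{LM}(\gN) \leq \ZBM{M}(\gN)$, and in
particular~\eqref{eq:chain}. By Fekete's lemma and~\eqref{eq:limsup}, the
sequence in~\eqref{eq:chain} converges to $\ZB(\gN)$. So, for this class and
$Z(\gN) > 0$, every factor in the product
\begin{align*}
  \frac{Z(\gN)}{\ZB(\gN)}
    &= \prod_{i \geq 0} \frac{\ZBM{2^i}(\gN)}{\ZBM{2^{i+1}}(\gN)}
\end{align*}
considered in~\cite{V25} is at least one.

It remains to verify~\eqref{eq:powers}. There is nothing to prove if $f$ has
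at most one argument or vanishes identically. In degrees $2$ and $3$ we may
assume that $f$ is strictly positive. Indeed, for $0 < \varepsilon < 1$ put
\begin{align*}
  f_{\varepsilon}(\va) &\defeq \max_{\vb} f(\vb) \, \varepsilon^{d(\va,\vb)},
\end{align*}
where $d$ is the Hamming distance. This function is positive and tends to $f$
as $\varepsilon \to 0$. It is log-supermodular because
$d(\va \vee \va', \vb \vee \vb') + d(\va \wedge \va', \vb \wedge \vb')$ is at
most $d(\va,\vb) + d(\va',\vb')$.

If $f$ is positive, then $f^{*M}$ is positive whenever all its arguments lie
in $\{0, \ldots, M\}$. By telescoping, it is then enough to check
\begin{align}
  q(s+1,t) \, q(s,t+1) &\leq q(s,t) \, q(s+1,t+1)
    \label{eq:tp2}
\end{align}
for $0 \leq s,t < M$ and for every function $q$ obtained from $f^{*M}$ by
fixing all but two arguments.

\subsection{Function Nodes of Degree $2$}
\label{sec:deg2}

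\begin{Lemma}
  \label{lem:bilinear}
  For $m \in [M]$, let $a_m, b_m, c_m, d_m > 0$ satisfy
  $a_m d_m \geq b_m c_m$. Let $q(s,t)$ be the coefficient of $u^s v^t$ in
  \begin{align*}
    Q(u,v) &\defeq \prod_{m=1}^M (a_m + b_m u + c_m v + d_m u v).
  \end{align*}
  Then $q$ satisfies~\eqref{eq:tp2} for $0 \leq s,t < M$.
\end{Lemma}

\begin{proof}
  We use a standard argument for stable polynomials, that is, polynomials
  without zeros in the region $\operatorname{Im} u, \operatorname{Im} v > 0$.
  A partial derivative of a stable polynomial is stable or identically
  zero~\cite[Lemma~2.4]{Wagner}.

  The polynomial $\tilde Q(u,v) \defeq v^M Q(u,1/v)$ has the coefficients
  $\tilde q(s,t) = q(s,M-t)$, and it is a product of factors
  $c + d u + (a + b u) v$ with $ad \geq bc$. If such a factor vanishes and
  $\operatorname{Im} u > 0$, then
  \begin{align*}
    \operatorname{Im} v
      &= - \frac{(ad - bc) \operatorname{Im} u}{|a + b u|^2} \leq 0.
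  \end{align*}
  Hence $\tilde Q$ is stable. So is
  $R \defeq \partial_u^s \partial_v^t \tilde Q$, because $R(0,0) > 0$.

  For fixed $v$ in the upper half-plane, $\partial_u R / R$ is a sum of terms
  $1/(u - \zeta)$ with $\operatorname{Im} \zeta \leq 0$. Its imaginary part is
  therefore non-positive when $\operatorname{Im} u > 0$. By continuity, the
  same holds at $(u,v) = (0, \mathrm{i} \delta)$ for small $\delta > 0$. Since
  $R$ has real coefficients, letting $\delta \to 0$ gives
  $\partial_v (\partial_u R / R) \leq 0$ at the origin. In other words,
  $R \cdot \partial_u \partial_v R \leq \partial_u R \cdot \partial_v R$ at
  the origin. After cancelling $s! \, t! \, (s+1)! \, (t+1)!$, this reads
  \begin{align*}
    \tilde q(s,t) \, \tilde q(s+1,t+1)
      &\leq \tilde q(s+1,t) \, \tilde q(s,t+1),
  \end{align*}
  which is~\eqref{eq:tp2} with $M - 1 - t$ in place of $t$.
\end{proof}

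For a positive log-supermodular $f$ of degree $2$, the values of $f^{*M}$ are
the coefficients of $\big( \sum_{\va} f(\va) u^{a_1} v^{a_2} \big)^M$. Thus
Lemma~\ref{lem:bilinear} gives~\eqref{eq:powers}.

\subsection{Function Nodes of Degree $3$}
\label{sec:deg3}

Let $f$ be positive and log-supermodular of degree $3$. For $i \in \{0,1\}$,
the polynomial
\begin{align*}
  P_i(u,v) &\defeq \sum_{a_1,a_2} f(a_1,a_2,i) \, u^{a_1} v^{a_2}
\end{align*}
is a factor of the kind allowed in Lemma~\ref{lem:bilinear}. For fixed $r$,
the value $f^{*M}(s,t,r)$ is the coefficient of $u^s v^t$ in
$\binom{M}{r} P_1^r P_0^{M-r}$. Hence~\eqref{eq:tp2} holds for the first two
arguments. The same reasoning applies to the other two pairs of arguments,
which proves~\eqref{eq:powers}.

\subsection{Equality Function Nodes of Arbitrary Degree}
\label{sec:equal}

If $f$ is an equality indicator function, then $f^{*M}$ is supported on the
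chain of vectors $(s, \ldots, s)$. Every non-negative function supported on a
chain is log-supermodular. This completes the verification
of~\eqref{eq:powers}.

\section{Conclusion and Outlook}
\label{sec:conclusion}

For all binary log-supermodular NFGs, the trivial cover dominates, type by
type, every double cover, every tower of double covers, and the average cover
of each degree. Three questions remain open. The first is whether it dominates
every individual $M$-cover in this sense, which would imply the conjecture
of~\cite{W11} on independent sets. The second is whether
Theorem~\ref{thm:submult} holds for all binary log-supermodular NFGs. The
third is whether $\ZBM{M}(\gN)$ is non-increasing in $M$.
Theorem~\ref{thm:submult} gives this, for its class of NFGs, only along
sequences in which each degree divides the next.

\begin{thebibliography}{99}

\bibitem{KFL}
F.~R. Kschischang, B.~J. Frey, and H.-A. Loeliger, ``Factor graphs and the
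sum-product algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2,
pp.~498--519, 2001.

\bibitem{Forney}
G.~D. Forney, Jr., ``Codes on graphs: normal realizations,'' \emph{IEEE Trans.
Inf. Theory}, vol.~47, no.~2, pp.~520--548, 2001.

\bibitem{YFW}
J.~S. Yedidia, W.~T. Freeman, and Y.~Weiss, ``Constructing free-energy
approximations and generalized belief propagation algorithms,'' \emph{IEEE
Trans. Inf. Theory}, vol.~51, no.~7, pp.~2282--2312, 2005.

\bibitem{V13}
P.~O. Vontobel, ``Counting in graph covers: a combinatorial characterization of
the Bethe entropy function,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9,
pp.~6018--6048, 2013.

\bibitem{R12}
N.~Ruozzi, ``The Bethe partition function of log-supermodular graphical
models,'' in \emph{Proc. Neural Information Processing Systems}, 2012,
pp.~117--125, arXiv:1202.6035.

\bibitem{V16}
P.~O. Vontobel, ``Analysis of double covers of factor graphs,'' in \emph{Proc.
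Int. Conf. Signal Processing and Communications}, 2016, arXiv:1607.01124.

\bibitem{R13}
N.~Ruozzi, ``Beyond log-supermodularity: lower bounds and the Bethe partition
function,'' in \emph{Proc. Uncertainty in Artificial Intelligence}, 2013,
arXiv:1309.6859.

\bibitem{W11}
Y.~Watanabe, ``A conjecture on independent sets and graph covers,''
arXiv:1109.2445, 2011.

\bibitem{W26a}
Y.~Watanabe, ``Coefficientwise extremality and rigidity for independent sets in
bipartite graph covers,'' arXiv:2610.14892, 2026.

\bibitem{W26b}
Y.~Watanabe, ``A covering conjecture for the first Lee--Yang zero of the
ferromagnetic Ising model,'' arXiv:2612.02542, 2026.

\bibitem{HKV}
Y.~Huang, N.~Kashyap, and P.~O. Vontobel, ``Degree-$M$ Bethe and Sinkhorn
permanent based bounds on the permanent of a non-negative matrix,''
arXiv:2306.02280, 2023.

\bibitem{BDGJM}
A.~A. Bulatov, M.~Dyer, L.~A. Goldberg, M.~Jerrum, and C.~McQuillan, ``The
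expressibility of functions on the Boolean domain, with applications to
counting CSPs,'' \emph{J. ACM}, vol.~60, no.~5, 2013.

\bibitem{C09}
D.~Christofides, ``A $q$-analogue of the four functions theorem,''
arXiv:0909.5137, 2009.

\bibitem{CP}
S.~H. Chan and I.~Pak, ``Multivariate correlation inequalities for
$P$-partitions,'' arXiv:2212.11954, 2022.

\bibitem{GRST}
N.~Gozlan, C.~Roberto, P.-M. Samson, and P.~Tetali, ``Transport proofs of some
discrete variants of the Pr\'ekopa--Leindler inequality,'' arXiv:1905.04038,
2019.

\bibitem{Lorentz}
G.~G. Lorentz, ``An inequality for rearrangements,'' \emph{Amer. Math.
Monthly}, vol.~60, pp.~176--179, 1953.

\bibitem{CL}
P.~Csikv\'ari and Z.~Lin, ``Sidorenko's conjecture, colorings and independent
sets,'' arXiv:1603.05888, 2016.

\bibitem{V25}
P.~O. Vontobel, ``Understanding the ratio of the partition sum to its Bethe
approximation via double covers,'' arXiv:2509.19910, 2025.

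\bibitem{Wagner}
D.~G. Wagner, ``Multivariate stable polynomials: theory and applications,''
\emph{Bull. Amer. Math. Soc.}, vol.~48, no.~1, pp.~53--84, 2011.

\end{thebibliography}

\end{document}
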